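# Fisher Information of Scale by Step Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel and Rieder (2010) define the Fisher information of scale of an arbitrary distribution as a supremum over smooth test functions. They prove that it is finite exactly under the classical conditions on the density, and then has the classical value. We give a short elementary proof of this theorem, with an atom at the origin allowed. Integrating the information bound along the scale model removes the derivative from the test function, so that step functions may be inserted. Each of the three conditions of the theorem then comes from one choice of step function. No Hilbert space theory and no denseness lemma is needed. The proof also shows that test functions of compact support suffice.

## 1. Motivation and Definition

A distribution $F$ on $\mathbb R$, which we identify with its distribution function, generates the scale model $F_\sigma(x)=F(x/\sigma)$, $0<\sigma<\infty$. An M-estimate $S_n$ of $\sigma$ solves $\sum_i\phi(x_i/S_n)=0$. Under regularity conditions its asymptotic variance is
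$$
\sigma^2\int\phi^2\,dF\Big/\Big(\int x\,\phi'\,dF\Big)^2 .
$$
Optimizing over $\phi$ gives a notion of information that does not presuppose a density.

**Definition 1.1** (Ruckdeschel and Rieder, 2010). Let $\mathcal C_{c1}$ consist of the continuously differentiable $\phi\colon\mathbb R\to\mathbb R$ for which $\phi'$ has compact support. With $0/0:=0$ and $c/0:=\infty$ for $c>0$, put
$$
\mathcal I_{s1}(F):=\sup_{\phi\in\mathcal C_{c1}}\frac{\big(\int x\,\phi'(x)\,F(dx)\big)^2}{\int\phi^2\,dF}. \tag{1.1}
$$

The location analogue, and its characterization by densities, are due to Huber (1964, Thm. 3). Huber (1981, Thm. 4.2) gives a second proof by Hilbert space methods, credited to T. Liggett. Ruckdeschel and Rieder (2010) adapt that proof to scale, and Ruckdeschel (2010) extends its ideas to group-type models. These are the two proofs for scale known to us.

We integrate the inequality contained in (1.1) with respect to $\log\sigma$ and then work with finite sums. The ingredients have classical precedents. Passing from a bound on a weak derivative to a bound on translates is standard for Sobolev functions (Brezis, 2011, Prop. 9.3) and for differentiable measures (Bogachev, 2010, Ch. 3). The sums in (A.3) below go back to Hellinger (1909), and we treat them as in the criterion of Riesz (1910) for a derivative to lie in $L_p$. None of these results is invoked in the proof. We make no claim of novelty for the location case.

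## 2. Main Results

Write $\lambda$ for Lebesgue measure, $F_0(B):=F(B\setminus\{0\})$ for $F$ without its mass at the origin, and
$$
\phi_t(x):=\phi(e^{-t}x).
$$
A *step function* is a finite linear combination of indicators $1_{(-\infty,a]}$, $a\in\mathbb R$. The integrated information bound reads as follows.

**Proposition 2.1.** *If $I:=\mathcal I_{s1}(F)<\infty$, then for every step function $\phi$ and every $t>0$,*
$$
\Big|\int(\phi_t-\phi)\,dF\Big|\le\sqrt I\int_0^t\Big(\int\phi_s^2\,dF_0\Big)^{1/2}ds . \tag{2.1}
$$

**Theorem 2.2** (Ruckdeschel and Rieder, 2010, Thm. 2.2). *Let $F$ be any distribution on $\mathbb R$. Then $\mathcal I_{s1}(F)<\infty$ if and only if*

- i) *$F_0$ has a Lebesgue density $f$, which can be chosen so that*
- ii) *$m(x):=x f(x)$ is absolutely continuous on $\mathbb R$, and*
- iii) *$\Lambda:=-m'/f$ belongs to $L_2(F_0)$.*

*Under these conditions,*
$$
\mathcal I_{s1}(F)=\int\Lambda^2\,dF_0=\int_{x\ne0}\big[1+xf'(x)/f(x)\big]^2\,F(dx). \tag{2.2}
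$$

The three conditions correspond to three test functions in (2.1). The indicator of a half-line gives i), a step function with values $0,\pm1$ gives ii), and the score function of grouped observations gives iii).

**Remark 2.3.** The original proof of necessity rests on a lemma (their Lemma A.1) that supplies two denseness statements, via Lusin's theorem, and two cutoff sequences with $x\phi_n'$ under control. It extends a functional to $L_2(F)$ and represents it by the Riesz–Fréchet theorem. It then normalizes the representing function at $0$ and at infinity, applies Fubini's theorem, and identifies two measures.

These steps are absent here. Since (2.1) contains no derivative, pointwise approximation of an indicator is enough to prove it. Since dilations fix the origin, the atom there cancels, and the origin serves as a partition point like any other.

For sufficiency we keep the original integration by parts and Cauchy–Schwarz inequality. We take boundary terms along two suitable sequences, which saves proving that $m$ has limits at $\pm\infty$.

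## 3. Consequences for the Scale Model

Let $\mathcal I_{s1}(F)<\infty$ and $x_0<\dots<x_k$. The cell probabilities $p_j(\sigma):=F_\sigma\big((x_{j-1},x_j]\setminus\{0\}\big)$ are differentiable, because $f$ is continuous off $0$. As in the classical theory, grouped observations retain nearly all the information.

**Proposition 3.1.** *If $\mathcal I_{s1}(F)$ is finite, it is the supremum of $\sum_j p_j'(1)^2/p_j(1)$ over all $k$ and all $x_0<\dots<x_k$.*

Ruckdeschel and Rieder (2010, Rem. 1.3) regard Huber's class of compactly supported $C^1$ functions as unsuitable for scale, on account of the denseness their proof requires. In fact this class, and even a smaller one, gives the same information.

**Proposition 3.2.** *For every $F$, the supremum (1.1) is unchanged if $\phi$ is restricted to $C^\infty$ functions with compact support in $\mathbb R\setminus\{0\}$.*

## Appendix A. Proofs and Absolute Continuity

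Besides dominated convergence and Fatou's lemma, we use the following textbook facts (Rudin, 1974, Ch. 8). An absolutely continuous function on a compact interval, in particular a Lipschitz function, is differentiable a.e. and is the integral of its derivative. Two such functions may be integrated by parts. A finite measure has a Lebesgue density iff its distribution function is absolutely continuous in the $\varepsilon$–$\delta$ sense.

### Proof of Proposition 2.1

Let first $\phi\in\mathcal C_{c1}$. Then $\phi_s\in\mathcal C_{c1}$, and $\partial_s\phi_s(x)=-x\,\phi_s'(x)$ is bounded in $(s,x)$. Hence, by (1.1),
$$
\Big|\frac{d}{ds}\int\phi_s\,dF\Big|=\Big|\int x\,\phi_s'\,dF\Big|\le\sqrt I\,\Big(\int\phi_s^2\,dF\Big)^{1/2}.
$$
Integration over $[0,t]$ gives (2.1) with $F$ in place of $F_0$. By dominated convergence, this inequality passes to pointwise limits of uniformly bounded sequences in $\mathcal C_{c1}$.

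These limits form a vector space. It contains $1_{(-\infty,a]}=\lim_n\rho(n(x-a))$ and $1_{\{0\}}=\lim_n\rho(nx^2)$, where $\rho$ is a $C^\infty$ function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Given a step function $\phi$, we may therefore insert $\phi-\phi(0)1_{\{0\}}$. The subtracted term cancels on the left and turns $F$ into $F_0$ on the right. ∎

### Proof of Theorem 2.2

Assume $I:=\mathcal I_{s1}(F)<\infty$.

*Condition i).* For $\phi=1_{(-\infty,x]}$, (2.1) gives
$$
|F(e^tx)-F(x)|\le\sqrt I\;t,\qquad x\in\mathbb R,\ t>0 .
$$
So $F$ is Lipschitz on compact intervals not containing $0$, and $F_0$ has the density $F'$. Let $D$ consist of $0$ and all points where $F$ is differentiable; its complement is a Lebesgue null set. Put $f:=F'$ on $D\setminus\{0\}$ and $f(0):=0$. For every $x\in D$, including $x=0$,
$$
\lim_{t\downarrow0}\frac{F(e^tx)-F(x)}{t}=xf(x)=m(x). \tag{A.1}
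$$

*Condition ii).* Take $x_0<\dots<x_k$ in $D$ and write $\Delta_jh:=h(x_j)-h(x_{j-1})$. Insert $\phi=\sum_jc_j1_{(x_{j-1},x_j]}$ in (2.1), divide by $t$, and let $t\downarrow0$. Using (A.1) on the left and the continuity of the distribution function $F_0$ on the right, we get
$$
\Big(\sum_jc_j\,\Delta_jm\Big)^2\le I\sum_jc_j^2\,\Delta_jF_0,\qquad c_1,\dots,c_k\in\mathbb R. \tag{A.2}
$$
The case $k=1$ shows that $m$ is uniformly continuous on the dense set $D$. Extend $m$ continuously to $\mathbb R$, and put $f(x):=m(x)/x$ for $x\notin D$. By continuity, (A.2) now holds for arbitrary $x_0<\dots<x_k$.

Given finitely many disjoint intervals $(a_i,b_i]$, choose $c_j=\operatorname{sign}\Delta_jm$ on these intervals and $c_j=0$ on the gaps. Then
$$
\Big(\sum_i|m(b_i)-m(a_i)|\Big)^2\le I\sum_i\big(F_0(b_i)-F_0(a_i)\big),
$$
so $m$ inherits absolute continuity on $\mathbb R$ from $F_0$.

*Condition iii).* Choose $c_j=\Delta_jm/\Delta_jF_0$, with $0/0=0$; by (A.2), the numerator vanishes whenever the denominator does. Both sums in (A.2) then equal the same number $S$, and $S^2\le IS$ gives
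$$
S=\sum_j\frac{(\Delta_jm)^2}{\Delta_jF_0}\le I . \tag{A.3}
$$
Let $S^{(n)}$ be this sum for the partition of $(-n,n]$ into cells of length $1/n$. It is the Lebesgue integral of the function equal to $(n\Delta_jm)^2/(n\Delta_jF_0)$ on the $j$th cell and to $0$ outside $(-n,n]$. As $n\Delta_jm$ and $n\Delta_jF_0$ are difference quotients, these functions tend to $(m')^2/f$ a.e. on $\{f>0\}$. By Fatou's lemma,
$$
\int\Lambda^2\,dF_0=\int_{f>0}\frac{(m')^2}{f}\,d\lambda\le\liminf_nS^{(n)}\le I . \tag{A.4}
$$

*Converse and value.* Assume i)–iii). Every zero $x\neq0$ of $f$ is a local extremum of $m$, so $m'=-\Lambda f$ holds a.e. on $\{f=0\}$ as well. There are $a_n\to-\infty$ and $b_n\to\infty$ along which $m\to0$. Otherwise $f(x)\ge\varepsilon/|x|$ on a half-line for some $\varepsilon>0$, and $f$ would not be integrable.

Any $\phi\in\mathcal C_{c1}$ is bounded, and $\Lambda\in L_1(F_0)$. Integrating by parts on $[a_n,b_n]$ and letting $n\to\infty$ therefore yields
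$$
\int x\,\phi'\,dF=\int\phi'm\,d\lambda=\int\phi\,\Lambda\,dF_0 .
$$
By Cauchy–Schwarz, $\mathcal I_{s1}(F)\le\int\Lambda^2\,dF_0<\infty$. Since i) and ii) determine $f$ off $0$, (A.4) concerns the same $\Lambda$ and gives equality. The last expression in (2.2) follows from $m'=f+xf'$ a.e. ∎

**Remark A.1.** If the Riesz–Fréchet theorem is admitted, as in the original proof, integration along the model settles necessity in a few lines. In the closure of $\mathcal C_{c1}$ in $L_2(F)$ there is a $g$ with $\int g^2dF=I$ and $-\int x\phi'\,dF=\int\phi g\,dF$ for $\phi\in\mathcal C_{c1}$. The argument for Proposition 2.1 now gives the identity
$$
\int(\phi_t-\phi)\,dF=\int_0^t\!\int\phi_s\,g\,dF\,ds
$$
for $\phi=1_{\{0\}}$ and for $\phi=1_{(-\infty,x]}$. The first choice shows $g(0)F(\{0\})=0$. With $m(y):=\int_{(-\infty,y]}g\,dF_0$, the second shows $m(0)=0$ and
$$
F(e^tx)-F(x)=\int_x^{e^tx}\frac{m(y)}{y}\,dy,\qquad x\ne0 .
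$$
So $F_0$ has the density $f(y)=m(y)/y$, the function $m$ is the indefinite integral of $gf\in L_1(\lambda)$, and $\Lambda=-g$ a.e. $F_0$.

### Proof of Proposition 3.1

We have $p_j(1)=\Delta_jF_0$ and $p_j'(1)=-\Delta_jm$, so the sums in question are those of (A.3). They are at most $I$, and they come arbitrarily close to $I$ by (A.4) and (2.2). ∎

### Proof of Proposition 3.2

Let $I^*\le\mathcal I_{s1}(F)$ be the restricted supremum. We may assume that it is finite. The restricted class is invariant under $\phi\mapsto\phi_s$. For each step function $\phi$, it contains a uniformly bounded sequence tending pointwise to $\phi-\phi(0)1_{\{0\}}$: multiply the approximations of $\phi$ used above by $\rho(x^2-n)-\rho(nx^2-1)$.

Hence (2.1) holds with $I^*$ in place of $I$. The proof of i)–iii) and (A.4) used only (2.1), so these conditions hold and $\mathcal I_{s1}(F)=\int\Lambda^2\,dF_0\le I^*$. ∎
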